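# The effect of dimension on linear rules for mixture normal priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $p$-variate normal mean is estimated under squared error loss. The priors are mixtures of $\mathcal N_p(0,\tau I)$, with the law of $\tau$ in a family having bounded means. Let $\rho_p$ be the ratio of the linear Γ-minimax risk to the Γ-minimax risk. Vidakovic and DasGupta (1991) bounded $\rho_p$ by a number $\rho^\star$ that does not involve $p$. We determine how strongly the ratio itself can depend on the dimension. For $p<q$, the supremum of $\rho_q$ subject to $\rho_p\le r$ is exactly
$$1/F_{q+2}\big(F_{p+2}^{-1}(1/r)\big)$$
once $r$ exceeds a constant depending on $p$ and $q$. Here $F_j$ is the $\chi^2_j$ distribution function. As $r\downarrow1$, the supremum exceeds 1 by an amount of exact order $(r-1)^{q/(2q-p)}$. We also find the sharp asymptotic factor by which $\rho^\star$ can overstate $\rho_p$. Finally, the bound $\rho^\star$, maximized over rescalings of $\tau$, is shown to hold for sums of normal components with i.i.d. random scales.

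**Key Words:** Γ-minimax, linear rule, scale mixture of normals, chi-square distribution.

**AMS subject classification:** 62C20, 62C10.

## 1 Introduction

A statistician who knows only that the prior lies in a class Γ may still wish to use a linear rule. The usual price tag for that choice is the ratio of the best linear worst-case risk to the best unrestricted one. For a bounded scalar mean the ratio is at most 1.25 (Donoho, Liu and MacGibbon (1990)). Such ratios are easiest to compute in one dimension, so it is natural to ask what a low-dimensional computation says about higher dimensions.

We work with the model of Vidakovic and DasGupta (1991), referred to below as VD:
$$X\mid\theta\sim\mathcal N_p(\theta,I),\qquad \theta\mid\tau\sim\mathcal N_p(0,\tau I),\qquad \tau\sim G\in\mathcal G. \tag{1}$$
Every family $\mathcal G$ of distributions on $[0,\infty)$ that we consider satisfies
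$$0<t_0:=\sup_{\mathcal G}E\tau<\infty. \tag{2}$$
Let $pR_p$ be the Γ-minimax risk under squared error loss, and put
$$a=\frac{t_0}{1+t_0},\qquad B=\sup_{\mathcal G}E\frac{\tau}{1+\tau}.$$
VD show that the linear Γ-minimax risk is $pa$ and that $R_p\ge B$. Hence
$$\rho_p:=a/R_p\le a/B=:\rho^\star. \tag{3}$$
Their argument uses convexity of Fisher information; see Eskenazis and Gavalakis (2023) for a matrix version.

The behavior for a fixed family and $p\to\infty$ is understood. The Bayes risk of the James–Stein rule (Efron and Morris (1973)) gives
$$R_p\le B+2/p,\qquad p\ge3, \tag{4}$$
so $\rho_p\to\rho^\star$. Related large-block phenomena appear in Vehkaperä, Chatterjee and Skoglund (2012) and Donoho, Johnstone and Montanari (2013). But (4) gives no control of ratios that is uniform in $\mathcal G$, since $B$ may be much smaller than $1/p$.

One might hope to sharpen (3) by replacing $\rho^\star$ with a function of the exact univariate ratio $\rho_1$. To see how far this is possible, define for integers $1\le p<q$
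$$U(r)=\sup\{\rho_q(\mathcal G):\ \rho_p(\mathcal G)\le r\},\qquad r>1. \tag{5}$$
Then $\rho_q\le U(\rho_p)$ is the best nondecreasing bound of this kind. It is not evident that $U$ is finite, or that $U(r)\to1$ as $r\downarrow1$. Theorem 3.1 gives $U$ exactly for large $r$, and gives $U-1$ up to constant factors for all other $r$. We know of no earlier sharp comparison of two finite dimensions.

Theorem 3.2 measures the loss in (3) itself. Section 4 contains the extremal priors, and Section 5 extends the bound to sums of components.

## 2 Preliminaries

Let $S_j$ be a $\chi^2_j$ variable independent of $\tau$, with density $f_j$ and distribution function $F_j$. Throughout,
$$k=p+2,\qquad \ell=q+2,\qquad \gamma=\frac pq,\qquad \alpha=\frac1{2-\gamma}=\frac q{2q-p},\qquad V=1+\tau.$$
The letter $C$ denotes positive constants that depend only on $p$ and $q$ and may change from line to line. The constants in $\asymp$ are of the same kind.

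### 2.1 Reduction to a Chi-Square Problem

Let $pR_p(G)$ be the Bayes risk for a single $G$ with finite mean. The Bayes rule is $h(\|x\|^2)x$, where $h(s)=E(\tau/V\mid\|X\|^2=s)$. This $h$ takes values in $[0,1]$. It is nondecreasing, because its derivative is half a posterior variance.

**Lemma 2.1** *For measurable $h$ with values in $[0,1]$, the rule $h(\|x\|^2)x$ has risk per coordinate*
$$L_k(G,h)=E\big[h(VS_k)^2+\tau(1-h(VS_k))^2\big]. \tag{6}$$
*Moreover, $R_p=\sup R_p(G)$, the supremum being over the convex hull of $\mathcal G$.*

**Proof:** Given $\tau$, the risk is $p\tau/V+E\|X\|^2(h-\tau/V)^2$. Apply the standard identity $E\,S_p\varphi(S_p)=pE\varphi(S_{p+2})$, and note that
$$\tau/V+V(h-\tau/V)^2=h^2+\tau(1-h)^2.$$
This gives (6).

Clearly $R_p\ge\sup R_p(G)$. The functions $h$ form a convex, weakly compact subset of $L^2(e^{-s}ds)$. The map $L_k(G,\cdot)$ is convex and norm continuous on it, hence weakly lower semicontinuous, and $L_k$ is affine in $G$. Fan's (1953) minimax theorem gives $\min_h\sup_GL_k=\sup_G\min_hL_k$ over the convex hull. This is the reverse inequality. □

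Passing to the convex hull changes none of $t_0$, $B$, $R_p$, so in upper bounds we take $\mathcal G$ convex. Also $\rho_p\le\rho_q$, since $R_p(G)$ is the least mean squared error for $\theta_1$ given $X_1,\dots,X_p$.

We need two other forms of (6). Minimizing pointwise in $h$ gives
$$R_p(G)=\int_0^\infty\frac{m_0m_1}{m_0+m_1}\,ds,\qquad m_i(s)=E\big[\tau^iV^{-1}f_k(s/V)\big]. \tag{7}$$

For the second form, let $t=E\tau>0$ and $a_G=t/(1+t)$. Let $\tilde E$ denote expectation when $\tau$ has the law $(1+\tau)G(d\tau)/(1+t)$. Put
$$Y=\frac{1+t}{V}\in(0,1+t],\qquad T_j=\frac{S_j}Y,\qquad W_j=\widetilde{\operatorname{Var}}\,\tilde E(Y\mid T_j).$$
Then $\tilde EY=1$. With $b=1/V$, (6) becomes
$$L_k=(1+t)\,\tilde E\big[b(1-b)+(1-h-b)^2\big].$$
The best constant $h$ has risk $a_G$, and the best function is $1-\tilde E(b\mid T_k)$. Therefore
$$a_G-R_p(G)=\frac{W_k}{1+t},\qquad a_G-R_q(G)=\frac{W_\ell}{1+t}. \tag{8}$$

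### 2.2 Some Chi-Square Inequalities

**Lemma 2.2** *Let $H=F_k\circ F_\ell^{-1}$.*

(i) *$F_\ell\le F_k$, and $F_k$ is convex on $[0,1]$.*

(ii) *$F_k(u)\le CF_\ell(u)^{k/\ell}$ and $F_k(u)\le Cu^{1-\gamma}F_\ell(u)^\gamma$ for all $u>0$.*

(iii) *For $0<\beta<1$, $|F_\ell(u)-F_\ell(v)|\le C_\beta|F_k(u)-F_k(v)|^\beta$.*

(iv) *$H$ is increasing and concave on $[0,1]$. As $x\to0$,*
$$H(x)\asymp x^{k/\ell},\qquad H'(x)\asymp x^{k/\ell-1},\qquad H(x)-xH'(x)\asymp x^{k/\ell}.$$

**Proof:** The ratio $f_\ell/f_k$ is a multiple of $u^{(\ell-k)/2}$, and $f_k$ has its mode at $k-2\ge1$. This gives (i) and the concavity of $H$. The ratio has all moments under $f_k$, so Hölder's inequality gives (iii).

As $u\to0$ we have $F_j(u)\sim(2/j)uf_j(u)\asymp u^{j/2}$. Since $k/2=1-\gamma+\gamma\ell/2$, both inequalities of (ii) hold near 0, and they are trivial away from 0. The same expansion gives $xH'(x)\sim(k/\ell)H(x)$ and the rest of (iv). □

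### 2.3 A Thresholding Bound

Let $c_p=2\max_{u>0}F_k(u)/u$. For example, $c_1\approx0.428$.

**Lemma 2.3** *For $0<\eta<1$ and every family $\mathcal G$,*
$$R_p\le(1+2\eta)\,c_pB\log(1/B)+C_\eta B, \tag{9}$$
*where $C_\eta$ depends only on $p$ and $\eta$.*

**Proof:** Take $h(s)=\mathbf 1(s>\lambda)$ with $\lambda=(2+4\eta)\log(1/B)$. The second term of (6) is $E\tau F_k(\lambda/V)\le c_p\lambda B/2$. By the chi-square tail and Markov's inequality, the first term is at most
$$P\big(S_k>\lambda/(1+\eta)\big)+P(\tau>\eta)\le C_\eta B.\qquad\square$$

The order $B\log(1/B)$ and the choice of threshold are familiar from sparse estimation (Bickel (1983), Donoho and Johnstone (1994)).

## 3 Main Result

**Theorem 3.1** *Assume model (1), and let $1\le p<q$. There are $r_0>1$ and $C$, depending only on $p$ and $q$, such that*
$$U(r)\ge\frac1{F_{q+2}\big(F_{p+2}^{-1}(1/r)\big)}\quad\text{for all }r>1,\ \text{with equality for }r\ge r_0, \tag{10}$$
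*and*
$$C^{-1}(r-1)^{q/(2q-p)}\le U(r)-1\le C(r-1)^{q/(2q-p)}\quad\text{for }1<r\le r_0. \tag{11}$$
*Both statements remain true if the supremum in (5) is restricted to families consisting of one two-point distribution.*

**Proof:** The lower bounds are proved in Examples 4.1 and 4.2. Here we prove the upper bounds.

**(a) Large ratios.** Put $x=1/\rho_q=R_q/a$. We show that for some $x_0\in(0,1)$, depending only on $p$ and $q$,
$$R_p\le aH(x)\qquad\text{whenever }x\le x_0. \tag{12}$$
This suffices, with $r_0=1/H(x_0)$. Indeed, suppose $\rho_p\le r$ and $r\ge r_0$. Then either $x>x_0\ge H^{-1}(1/r)$, or (12) gives $H(x)\ge1/r$. In both cases $\rho_q\le1/H^{-1}(1/r)$.

Let $t_1=(\ell-k)/(8\ell)$. Suppose first that $t_0\ge t_1$. Then $a\ge1/C$ and $B\le R_q\le x$. By (9), $R_p/a\le Cx\log(3/x)$, which is less than $H(x)$ for small $x$.

Now suppose $t_0<t_1$, and set
$$\kappa=2t_0<\tfrac14,\qquad \mu=H'(x),\qquad M=H(x)-\mu x>0.$$
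Take $x_0$ small enough that $\mu\ge3$ and $\mu F_\ell(1)\ge1$. Fix $G\in\mathcal G$, and let $h$ be its Bayes function in dimension $q$. In dimension $p$ we use $s\mapsto h((1+\kappa)s)$, and bound the two terms of (6) separately.

Concavity of $H$ gives $F_k\le\mu F_\ell+M$. It follows that
$$F_k\Big(\frac u{1+\kappa}\Big)\le\mu F_\ell(u)+\frac M{1+\kappa},\qquad 0\le u\le\infty.$$
For $u\le1$ this uses the convexity of $F_k$, and for $u>1$ it uses $\mu F_\ell(u)\ge1$. Integrating over level sets, we get
$$E\varphi((1+\kappa)S_k)\le\mu E\varphi(S_\ell)+\frac M{1+\kappa}$$
for every nonincreasing $\varphi$ with values in $[0,1]$. Apply this, given $\tau$, to $\varphi(u)=(1-h(Vu))^2$. Then
$$E\tau\big(1-h((1+\kappa)VS_k)\big)^2\le\mu\,E\tau\big(1-h(VS_\ell)\big)^2+\frac{t_0M}{1+2t_0}. \tag{13}$$

For the other term, let $z=(\log\mu)/t_0$. On $(0,z]$, the density of $(1+\kappa)S_\ell$ is at most $e^{\kappa z/2}f_\ell=\mu f_\ell$. Since $h$ is nondecreasing and $S_k$ is stochastically smaller than $S_\ell$,
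$$Eh((1+\kappa)VS_k)^2\le\mu\,Eh(VS_\ell)^2+P\big((1+\kappa)S_\ell>z\big). \tag{14}$$
The last probability is at most $Ce^{-z/4}=C\mu^{-1/(4t_0)}$. Because $t_0<t_1$ and $\mu\ge3$,
$$\mu^{-1/(4t_0)}\le\mu^{-\ell/(\ell-k)}\,e^{-1/(8t_0)}\le Cxt_0^2.$$
As $M\asymp x^{k/\ell}$, that probability is at most $t_0^2M/2$ once $x_0$ is small. Also $t_0/(1+2t_0)+t_0^2/2\le a$ for $t_0<1/8$. Adding (13) and (14) gives
$$R_p(G)\le\mu R_q(G)+aM\le a(\mu x+M)=aH(x).$$
Lemma 2.1 now yields (12).

**(b) Ratios near one.** Fix $G$ with $t=E\tau>0$. The main step is the inequality
$$W_\ell\le C\,W_k^{\alpha}\,t^{1-\alpha}. \tag{15}$$
While proving it we drop the tildes, so that all expectations refer to the tilted law of Section 2.1.

For $s>0$ let $P_j(s)=P(T_j\le s)=EF_j(sY)$, and
$$K_j(s)=\operatorname{Cov}\big(Y,\mathbf 1(T_j\le s)\big)=E\,|Y-1|\,|F_j(sY)-F_j(s)|.$$
By the Cauchy–Schwarz inequality,
$$K_j(s)^2\le W_j\,P_j(s)(1-P_j(s)). \tag{16}$$
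Put $d=\min(1,t)$, so that $E|Y-1|\le2d$. Lemma 2.2(iii) and Hölder's inequality give, for $0<\beta<1$,
$$K_\ell(s)/d\le C_\beta\,(K_k(s)/d)^\beta. \tag{17}$$

The function $g(s)=E(Y\mid T_\ell=s)$ is continuous and nonincreasing, and
$$W_\ell=\operatorname{Cov}(Y,g(T_\ell))=\int_0^{1+t}K(y)\,dy,\qquad K(y)=\operatorname{Cov}\big(Y,\mathbf 1(g(T_\ell)>y)\big).$$
Fix $y$ with $K=K(y)>0$. Then $\{g>y\}$ is an interval $(0,s)$ with $0<s<\infty$, and $K=K_\ell(s)$. Averaging $g-1$ over this interval and over its complement gives
$$K\ge(y-1)P_\ell(s),\qquad K\ge(1-y)(1-P_\ell(s)). \tag{18}$$
We consider three ranges of $y$.

*Range $0<y<1$.* Here $1-P_k(s)\le1-P_\ell(s)\le K/(1-y)$. Use (16) and (17) with $2/\beta=3-\gamma$ to get
$$\Big(\frac Kd\Big)^{2-\gamma}\le\frac{CW_k}{d(1-y)}.$$
Since $\alpha<1$, the integral of $K$ over this range is at most $CW_k^\alpha d^{1-\alpha}$.

*Range $1<y<1+d$.* Lemma 2.2(ii), Jensen's inequality and (18) give $P_k(s)\le C(K/(y-1))^{k/\ell}$. Take $2/\beta=2-\gamma+k/\ell$, which exceeds 2 because $k/\ell>\gamma$. Then (16) and (17) give
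$$\Big(\frac Kd\Big)^{2-\gamma}\le\frac{CW_k}{d^2}\Big(\frac d{y-1}\Big)^{k/\ell}.$$
The integral of $K$ over this range is at most $CW_k^\alpha d^{2-2\alpha}\le CW_k^\alpha d^{1-\alpha}$.

*Range $2\le y<1+t$.* This range occurs only if $t>1$. Let $A=\{Y>(1+y)/2\}$. By (18), the complement of $A$ contributes at most $K/2$ to $K=E(Y-1)F_\ell(sY)$. Hence
$$K\le2E\big[(Y-1)F_\ell(sY);A\big].$$
Put $s'=\min(s,1/y)$ and $v=\min(s'Y,3/4)$. On $A$ we have $s'\le2v/3$ and $v\ge\min(sY,1/2)$. By Lemma 2.2(i), on $A$,
$$F_k(s'Y)-F_k(s')\ge\tfrac13F_k(v)\ge\tfrac13F_k(1/2)\,F_\ell(sY).$$
Thus $K\le CK_k(s')$. The second inequality of Lemma 2.2(ii), Hölder's inequality and (18) give
$$P_k(s')\le C(s'EY)^{1-\gamma}P_\ell(s')^\gamma\le CK^\gamma/y.$$
Now (16) yields $K^{2-\gamma}\le CW_k/y$. The integral of $K$ over this range is at most $CW_k^\alpha t^{1-\alpha}$.

Adding the three ranges proves (15). By (8),
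$$a_G-R_q(G)\le Ca_G^{1-\alpha}\big(a_G-R_p(G)\big)^\alpha,$$
and this is trivially true when $t=0$. Since $0\le a-a_G\le a-R_p(G)\le a$, the same inequality holds with $a$ in place of $a_G$ and a larger $C$. Taking the infimum over $G$, we obtain for every family
$$1-\frac1{\rho_q}\le C\Big(1-\frac1{\rho_p}\Big)^\alpha. \tag{19}$$
If $\rho_p\le r\le r_0$, then $\rho_q\le U(r_0)<\infty$ by part (a). Multiplying (19) by $\rho_q$ gives the upper bound in (11). □

**Remark 3.1:** For fixed $p$ and $r>1$, the right side of (10) tends to infinity with $q$. So no inequality $\rho_q\le f(\rho_p)$ holds for all $q$ with $f$ nondecreasing and finite at some point $r>1$. For $p=1$ and $r=1.01$, the right side is about 2 at $q=10$, about 32 at $q=20$, and more than $10^9$ at $q=50$.

**Remark 3.2:** For fixed $p$ and $q$, as $r\to\infty$,
$$U(r)\sim\Gamma(q/2+2)\left(\frac r{\Gamma(p/2+2)}\right)^{(q+2)/(p+2)}.$$
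As $r\downarrow1$, the right side of (10) exceeds 1 only by order $(r-1)|\log(r-1)|^{(q-p)/2}$. By (11), equality in (10) therefore fails near 1, so the two regimes are really different. We have not determined the least $r_0$ or the best constants in (11).

The next theorem shows how much (3) can be improved in a fixed dimension.

**Theorem 3.2** *Fix $p\ge1$. As $B\to0$,*
$$\sup\Big\{\frac{\rho^\star}{\rho_p}:\ \sup_{\mathcal G}E\frac\tau{1+\tau}=B\Big\}=(c_p+o(1))\log\frac1B.$$

**Proof:** We have $\rho^\star/\rho_p=R_p/B$. The upper bound is Lemma 2.3, and the lower bound is in Example 4.1. □

## 4 Examples

**Example 4.1:** *A rare wide component.* This is a sparse prior of the usual two-point type, with the width of the rare component tuned to the detection threshold. Fix $u>0$ and let
$$G=(1-\epsilon)\delta_0+\epsilon\,\delta_T,\qquad 1+T=\frac2u\log\frac1\epsilon,\qquad\epsilon\to0.$$
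Then $a\sim\epsilon T$ and $B\sim\epsilon$. By (7), $R_p=\epsilon T\,E[Q/(1+Q)]$, where $Q$ is the value of $m_0/m_1$ at $(1+T)S_k$:
$$Q=\frac1T+\frac{1-\epsilon}{\epsilon T}\,(1+T)^{k/2}e^{-TS_k/2}.$$
For fixed $S_k$, the logarithm of the second summand is $(1-S_k/u+o(1))\log(1/\epsilon)$. So $Q\to\infty$ if $S_k<u$, and $Q\to0$ if $S_k>u$. By bounded convergence, in every fixed dimension,
$$\rho_p\longrightarrow\frac1{F_{p+2}(u)}. \tag{20}$$

The same $u$ serves for $p$ and for $q$. Letting $u$ decrease to $F_{p+2}^{-1}(1/r)$ proves the inequality in (10).

We also have $R_p/B\sim(2F_k(u)/u)\log(1/B)$. Take the maximizing $u$. Since $B$ depends continuously on $\epsilon$, this completes the proof of Theorem 3.2.

Note that $T$ grows only like $\log(1/\epsilon)$. The limits in Remark 3.1 are thus approached along very sparse priors.

**Example 4.2:** *A small atom at the origin.* For $N\ge2$ let
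$$G=N^{-q/2}\delta_0+(1-N^{-q/2})\delta_T,$$
with $T$ chosen so that $t=E\tau=N-1$. Under the tilted law, $Y=N$ with probability $\epsilon=N^{-\ell/2}$. Otherwise $Y=y_0:=(1-\epsilon N)/(1-\epsilon)\in[1/2,1]$.

In dimension $p$ the atom is nearly invisible. Let $g_1$ and $g_0$ be the densities of $S_k/N$ and $S_k/y_0$. Then
$$W_k=(N-y_0)^2\epsilon^2(1-\epsilon)^2\int\frac{(g_1-g_0)^2}{\epsilon g_1+(1-\epsilon)g_0}\le N^2\epsilon^2\int\frac{g_1^2}{g_0},$$
and
$$\int\frac{g_1^2}{g_0}=\Big(\frac{N^2}{y_0(2N-y_0)}\Big)^{k/2}\le(2N)^{k/2}.$$

In dimension $q$ the atom can be detected. We have
$$K_\ell(1/N)\ge\epsilon(N-1)\big(F_\ell(1)-F_\ell(1/2)\big),\qquad P_\ell(1/N)\le\epsilon+F_\ell(1/N)\le C\epsilon.$$
So (16) gives $W_\ell\ge\epsilon N^2/C$.

By (8), $1-1/\rho_p=W_k/t$ and $1-1/\rho_q=W_\ell/t$. Therefore
$$1-\frac1{\rho_p}\le CN^{-(2q-p)/2},\qquad 1-\frac1{\rho_q}\ge C^{-1}N^{-q/2}.$$
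For $r$ near 1, choose $N$ so that the first bound equals $1-1/r$. This proves the lower bound in (11) near 1. Monotonicity of the supremum in $r$ extends it to $(1,r_0]$, and the proof of Theorem 3.1 is complete.

**Example 4.3:** For the Poisson family $\{\mathcal P(\lambda),\ 0<\lambda<\Lambda\}$, VD find that $\rho^\star\to2$ as $\Lambda\to0$, which leaves the quality of the linear rule undecided. The integrand in (7) increases in both $m_0$ and $m_1$. Keep only the atom at 0 in $m_0$ and the atom at 1 in $m_1$, and let $\lambda\uparrow\Lambda$. With $g(s)=f_k(s/2)/2$,
$$R_p\ge\Lambda e^{-\Lambda}\int\frac{f_k\,g}{f_k+\Lambda g}\sim\Lambda\sim a.$$
Hence $\rho_p\to1$ as $\Lambda\to0$ in every fixed dimension.

## 5 Generalization

The ratio is sensitive to the dimension. The bound, in contrast, survives much more than a change of dimension. VD allow the prior covariance $\tau\Psi$ with one random scale. We now allow any number of scales:
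$$X\mid\theta\sim\mathcal N_p(\theta,I),\qquad \theta\mid\tau_1,\dots,\tau_n\sim\mathcal N_p\Big(0,\sum_{j=1}^n\tau_j\Psi_j\Big). \tag{21}$$
The $\Psi_j$ are nonzero positive semidefinite matrices and need not commute. The $\tau_j$ are i.i.d. from a single $G$ with mean $t\in(0,\infty)$. Let $\rho$ be the ratio of the best linear risk to the Bayes risk, and put
$$\bar\rho(G)=\sup_{\lambda>0}\frac{\lambda t/(1+\lambda t)}{E[\lambda\tau/(1+\lambda\tau)]}.$$
This is the supremum of $\rho^\star$ over rescalings of $\tau$.

**Theorem 5.1** *In model (21), $\rho\le\bar\rho(G)$. No smaller constant is valid for all $p$, $n$ and $\Psi_1,\dots,\Psi_n$.*

**Proof:** Let $D=\sum\tau_j\Psi_j$ and $\bar D=ED$. The best linear risk is $\operatorname{tr}\bar D(I+\bar D)^{-1}$. Revealing the scales can only lower the Bayes risk, so the Bayes risk is at least
$$E\operatorname{tr}D(I+D)^{-1}=\sum_jE\operatorname{tr}\,\tau_j\Psi_j(N_j+\tau_j\Psi_j)^{-1},\qquad N_j=I+\sum_{i\ne j}\tau_i\Psi_i.$$
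This leave-one-out decomposition is standard in random matrix theory; see, for example, Tse and Hanly (1999).

The $j$th trace equals $\sum_i\lambda_i\tau_j/(1+\lambda_i\tau_j)$, where the $\lambda_i$ are the eigenvalues of $N_j^{-1/2}\Psi_jN_j^{-1/2}$. These are independent of $\tau_j$. Integrating out $\tau_j$, and then using operator convexity of the matrix inverse, we find that the $j$th term is at least
$$\frac1{\bar\rho(G)}\,E\operatorname{tr}\,t\Psi_j(N_j+t\Psi_j)^{-1}\ge\frac1{\bar\rho(G)}\operatorname{tr}\,t\Psi_j(I+\bar D)^{-1}.$$
Summing over $j$ gives the bound. For sharpness take $n=1$ and $\Psi_1=\lambda I$, let $p\to\infty$, and use (4). □

**Example 5.1:** Take $\Psi_j=z_jz_j'$. Then $\theta$ is the mean vector of a regression with design columns $z_j$ and i.i.d. normal scale mixture coefficients, and the best linear rule is ridge regression. For Student coefficients with 5 degrees of freedom, Table 2 of VD gives $\bar\rho(G)\approx1.164$. Thus, for every design matrix, optimally tuned ridge regression estimates $\theta$ with risk at most about 16.5% above the Bayes risk. We do not claim that $\bar\rho(G)$ is the best constant when all the $\Psi_j$ have rank one.
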